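# A SHORT PROOF THAT THE SCALED ABS CLASS CONTAINS THE HESTENES-STIEFEL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abaffy and Spedicato showed that, for a symmetric positive definite system and in exact arithmetic, one choice of the parameters in their scaled ABS class reproduces the Hestenes-Stiefel method. We give a short proof of their full statement which assumes no property of either method. It rests on one invariant: the transposed update matrix is an orthogonal projector for the energy inner product, and its range contains the current error. A short proof of their companion theorem on the Hegedus-Bodocs recursions is added, valid for any square matrix as long as those recursions do not break down.

*Key words and phrases:* Linear systems, ABS methods, conjugate gradients, orthogonal projectors, biconjugation.

## 1. Introduction

The methods of Abaffy, Broyden and Spedicato (1984) were extended by Abaffy and Spedicato (1990), henceforth AS, through the introduction of a scaling vector at each step. We consider their scaled class, in exact arithmetic, for a square system

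$$Ax=b,\qquad A\in R^{n\times n}. \tag{1.1}$$

(AS denote the coefficient matrix by $A^T$.) Given $x_1\in R^n$ and a nonsingular matrix $H_1$, step $i$ uses three parameter vectors $z_i,v_i,w_i$ as follows.

(i) Form the residual and the search vector

$$r_i=Ax_i-b,\qquad p_i=H_i^Tz_i. \tag{1.2}$$

(ii) Move to the new iterate

$$x_{i+1}=x_i-\alpha_ip_i,\qquad \alpha_i=v_i^Tr_i/(v_i^TAp_i). \tag{1.3}$$

(iii) Update the matrix by the following rule, written here in transposed form:

$$H_{i+1}^T=H_i^T-H_i^Tw_i\,v_i^TAH_i^T. \tag{1.4}$$

The algorithm is *well-defined* if the parameters exist, the $v_i$ are linearly independent, and

$$z_i^TH_iA^Tv_i\neq0,\qquad w_i^TH_iA^Tv_i=1. \tag{1.5}$$

The first quantity in (1.5) is the denominator in (1.3).

We take as the main result of AS their Theorem 4.2, which places the method of Hestenes and Stiefel (1952) in this class when $A$ is symmetric positive definite. Their proof uses a product identity from the general ABS theory and a separate theorem on a condensed form of the algorithm. It then compares the two methods by induction, quoting three properties of the Hestenes-Stiefel vectors: they do not vanish prematurely, they are conjugate, and $p_k^TAr_j=0$ for $j>k+1$. The last property carries most of the difficulty.

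Another route is to recognize (1.4) as a conjugation process, as in the theory of rank reduction (see Chu *et al.* (1995)), and then to follow the textbook derivation of conjugate gradients from Gram-Schmidt conjugation of the residuals (see Shewchuk (1994)). That derivation establishes in turn the conjugacy of the search vectors, their orthogonality to later residuals, and a relation between the spans of the two families. Only then does it reach the orthogonality of the residuals. Wenger *et al.* (2022) obtained the equivalence again, with preconditioning, in the language of probabilistic linear solvers. There it is a corollary of a theorem in which the conjugate gradient directions are themselves the parameters.

In this paper these stages are replaced by one induction (Section 2), from which the whole theorem is read off (Section 3). The ingredients have a history. Stewart (1973) described the errors of conjugate direction methods by projectors, and the projector character of $H_i$ is familiar in the ABS literature (see Spedicato *et al.* (2002)). Ek and Forsgren (2020) treat orthogonality of the residuals as the basic property, for iterates defined by minimization. The device of writing $Ap_k$ as a multiple of $r_k-r_{k+1}$ goes back to Hestenes and Stiefel. Our contribution is the economy of the argument: the range of the projector is described directly by the residuals, so that their orthogonality is just the statement that the error lies in that range. Section 4 treats the other identification made by AS, their Theorem 5.1.

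## 2. The update matrices as orthogonal projectors

In this section and the next, $A$ is symmetric positive definite and the parameters are

$$H_1=I,\qquad z_i=r_i,\qquad v_i=p_i,\qquad w_i=p_i/(p_i^TH_iAp_i). \tag{2.1}$$

The algorithm stops at the first zero residual. The words *orthogonal* and *projector* refer to the inner product $\langle y,z\rangle=y^TAz$, and all projectors are orthogonal. Euclidean products are written with a transpose. The error $e_i=x_i-A^{-1}b$ satisfies

$$\langle e_i,y\rangle=r_i^Ty\qquad\text{for all }y. \tag{2.2}$$

Define

$$M_i=\{y\in R^n:\ \langle y,r_k\rangle=0\ \text{ for all }k<i\},$$

and, for $p_i\ne0$, let $\Pi_iy=p_i\langle p_i,y\rangle/\langle p_i,p_i\rangle$ be the projection of $y$ on the line spanned by $p_i$.

**THEOREM 2.1.** *Let $A$ be symmetric positive definite and take the parameters* (2.1). *For every index $i$ reached by the algorithm,*

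$$H_i^T\ \text{is the projector onto }M_i,\qquad e_i\in M_i. \tag{2.3}$$

*If $r_i\neq0$, then $p_i\ne0$, $\alpha_i>0$, $w_i=p_i/\langle p_i,p_i\rangle$, conditions* (1.5) *hold, and $H_{i+1}^T=H_i^T-\Pi_i$.*

PROOF. Since $M_1=R^n$, (2.3) holds for $i=1$. Assume it for $i$, and let $r_i\ne0$. Then $p_i=H_i^Tr_i$ is the projection of $r_i$ on $M_i$, which means that $p_i\in M_i$ and

$$\langle p_i,y\rangle=\langle r_i,y\rangle\qquad\text{for all }y\in M_i. \tag{2.4}$$

Taking $y=e_i$ gives $p_i^Tr_i=r_i^Tr_i>0$, so $p_i\neq0$ and $\alpha_i>0$. As $H_i^Tr_i=H_i^Tp_i=p_i$, both $r_i^TH_iAp_i$ and $p_i^TH_iAp_i$ equal $\langle p_i,p_i\rangle>0$. This gives the formula for $w_i$ and conditions (1.5).

Because $p_i\in M_i$, we have $H_i^Tw_i=w_i$ and $\langle p_i,H_i^Ty\rangle=\langle p_i,y\rangle$ for every $y$. Thus (1.4) and (1.3) read

$$H_{i+1}^T=H_i^T-\Pi_i,\qquad e_{i+1}=e_i-\Pi_ie_i=H_{i+1}^Te_i.$$

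By (2.4), $M_{i+1}$ is the orthogonal complement of $p_i$ in $M_i$. Hence $H_i^T-\Pi_i$ is the projector onto $M_{i+1}$, and $e_{i+1}\in M_{i+1}$. ∎

## 3. Recovering the Hestenes-Stiefel method

The Hestenes-Stiefel method starts from $p_1=r_1$ and, while $r_i\neq0$, sets

$$x_{i+1}=x_i-\frac{p_i^Tr_i}{p_i^TAp_i}\,p_i,\qquad p_{i+1}=r_{i+1}-\frac{p_i^TAr_{i+1}}{p_i^TAp_i}\,p_i. \tag{3.1}$$

(Formula (4.4) of AS prints a plus sign in the first recursion. With $r_i=Ax_i-b$ it must be a minus sign, as in their (4.6).)

The theorem of AS also concerns the vectors of their condensed form, which for the parameters (2.1) are defined by

$$u_j^1=r_j,\qquad u_j^{i+1}=u_j^i-\frac{v_i^TAu_j^i}{v_i^TAu_i^i}\,u_i^i\qquad(j>i). \tag{3.2}$$

From the stopping index onwards, residuals and search vectors are taken to be zero.

**THEOREM 3.1** (AS, Theorem 4.2). *Let $A$ be symmetric positive definite, let $x_1$ be arbitrary, and take the parameters* (2.1). *Then:*

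(A) *The algorithm is well-defined, $w_i=p_i/(p_i^TAp_i)$, and the solution is reached in at most $n$ steps.*

(B) *The vectors $x_i,p_i$ are those of the Hestenes-Stiefel method started at $x_1$.*

(C) *At every step $i$ performed, $u_i^i=p_i$, and $v_i^TAu_j^i=0$ for $j>i+1$.*

PROOF. By (2.2), the relation $e_j\in M_j$ says precisely that

$$r_j^Tr_k=0\qquad(k<j). \tag{3.3}$$

So at most $n$ residuals are nonzero. For $j>i$ the vector $p_j$ lies in $M_{i+1}$, which is orthogonal to $p_i$. The nonzero vectors $v_i=p_i$ are therefore linearly independent, and Theorem 2.1 gives the rest of (A).

From (1.3) we have $\alpha_kAp_k=r_k-r_{k+1}$, with $\alpha_k>0$. Hence (3.3) yields

$$\Pi_kr_j=0\qquad(j>k+1), \tag{3.4}$$

and so

$$p_{i+1}=(I-\Pi_1-\dots-\Pi_i)\,r_{i+1}=r_{i+1}-\Pi_ir_{i+1}. \tag{3.5}$$

Together with $p_1=r_1$ and (1.3), this is the recursion (3.1), which proves (B).

Finally, $u_i^i=p_i$ and $u_j^i=r_j$ for $j>i$. This is true for $i=1$. If it is true for $i$, then (3.2) gives $u_j^{i+1}=r_j-\Pi_ir_j$, which is $p_{i+1}$ for $j=i+1$ by (3.5), and $r_j$ for $j>i+1$ by (3.4). Thus $v_i^TAu_j^i=\langle p_i,r_j\rangle$, and (C) follows from (3.4). ∎

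*Remark 1.* We have found that $\alpha_i\,p_i^TAp_i=r_i^Tr_i$ and $\alpha_i\,p_i^TAr_{i+1}=(r_i-r_{i+1})^Tr_{i+1}$. The coefficient of $p_i$ in (3.5) is therefore

$$\frac{(r_{i+1}-r_i)^Tr_{i+1}}{r_i^Tr_i}=\frac{r_{i+1}^Tr_{i+1}}{r_i^Tr_i}.$$

These are the Polak-Ribière and Fletcher-Reeves forms of the method.

## 4. Recovering the Hegedus-Bodocs recursions

Now let $A$ be any square matrix. Given vectors $s_i,q_i$, $1\le i\le m$, the recursions of Hegedus and Bodocs (1982) start from $P_0=Q_0=I$ and set

$$v_i=P_{i-1}^Ts_i,\qquad u_i=Q_{i-1}q_i,\qquad \delta_i=v_i^TAu_i, \tag{4.1}$$

$$P_i=P_{i-1}-Au_iv_i^T/\delta_i,\qquad Q_i=Q_{i-1}-u_iv_i^TA/\delta_i. \tag{4.2}$$

They require $\delta_i\neq0$, which is condition (5.6) of AS. For symmetric $A$ the following result is Theorem 5.1 of AS, with the index of $P$ taken as in their defining formula (5.2). The argument is the usual one for biconjugation (compare Chu *et al.* (1995)), applied to the matrices instead of the individual search vectors.

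**THEOREM 4.1.** *Suppose that $\delta_i\ne0$ for $1\le i\le m$. Take $H_1=I$, $v_i$ as in* (4.1), *$z_i=q_i$ and $w_i=q_i/(q_i^TH_iA^Tv_i)$. Then the first $m$ steps of the scaled ABS algorithm are well-defined, and $H_i^T=Q_{i-1}$, $p_i=u_i$ for $1\le i\le m$.*

PROOF. We first check that $v_j^TAu_k=0$ for $j\neq k$. If this holds for $j,k<i$, then (4.2) gives $P_{i-1}Au_k=0$ and $v_k^TAQ_{i-1}=0$ for $k<i$. By (4.1), $v_i^TAu_k=v_k^TAu_i=0$, which completes the induction. It follows that the $v_i$ are linearly independent and that $v_i^TAQ_{i-1}=v_i^TA$.

Now assume $H_i^T=Q_{i-1}$, as is the case for $i=1$. Then $p_i=u_i$ and $q_i^TH_iA^Tv_i=\delta_i\ne0$. So $w_i=q_i/\delta_i$, conditions (1.5) hold, and (1.4) becomes

$$H_{i+1}^T=Q_{i-1}-u_iv_i^TAQ_{i-1}/\delta_i=Q_{i-1}-u_iv_i^TA/\delta_i=Q_i.\qquad ∎$$

## 5. Final remarks and conclusions

For symmetric positive definite systems, the identification of the Hestenes-Stiefel method within the scaled ABS class has been reduced to the invariant (2.3). Its proof comes down to reading the definition of an orthogonal projection, formula (2.4), in two ways. Applied to the error, it excludes breakdown. Applied to all of $M_i$, it identifies the next subspace.

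The only outside fact used is that subtracting from a projector the projector onto a line in its range leaves the projector onto the orthogonal complement of that line in the range. No general ABS identities, Krylov spaces, minimization properties or comparisons of spans are needed. The three properties of conjugate gradients quoted by AS are obtained along the way.

Our comparison of simplicity is with the arguments described in Section 1. We have not been able to consult the treatment in the monograph of Abaffy and Spedicato (1989).
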